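# A Short Proof That the Price of Tribalism in Atomic Linear Routing Is Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the players of a game are divided into tribes, and each minimises the total cost of her own tribe. Han, Soloviev and Wang found that in atomic routing games with unweighted players and linear delays, the worst-case ratio of equilibrium cost to optimal cost is 4, whether there are two tribes or arbitrarily many. We give a one-page, self-contained proof. The lower bound is a single network on three vertices, which attains the ratio exactly. The upper bound sums the equilibrium conditions and cancels the tribal terms by a one-line inequality, and it also repairs a step in the original argument. For completeness, we include brief proofs of the same authors' bounds for social grouping games and network contribution games, the latter for pairwise equilibria when rewards are convex.

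## 1 Introduction

One might expect drivers who care about each other to share a road network more efficiently than drivers who do not. In the worst case, the opposite holds. With linear delays, the Price of Anarchy of atomic routing is $5/2$ for selfish players [AAE13, CK05] and $3$ for fully altruistic ones [CKK+10]. Han, Soloviev and Wang [HSW19] asked what happens when each player cares only about her own *tribe*, and found that the ratio rises to $4$.

Their lower bound uses a family of load-balancing games on weighted binary trees, which are converted into routing games and approach the ratio in the limit. Their upper bound uses a tribal notion of smoothness and a two-variable integer inequality proved by induction. How much of this does the number 4 require?

Very little, as it turns out. A tribal player simply chooses a shortest path, counting members of her tribe twice when she assesses congestion. If every edge carries one member of each of two tribes, she therefore regards her own two edges as no more expensive than any single new one. This gives the lower bound on a triangle. In the upper bound, double counting appears on both sides of the equilibrium condition, and the two contributions cancel up to one copy of the optimal cost. What remains is $(x-2y)^2\ge 0$.

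## 2 Main results

### 2.1 Definition of tribalism

We use the definitions of [HSW19]. Consider a game with a finite set of players $N$, costs $c_i$ and social cost $C=\sum_i c_i$. A *partition function* $\tau:N\to\mathbb N$ assigns the players to tribes.

**Definition 2.1.** The *tribal cost* of player $i$ in a profile $\mathbf s$ is
$$c_i^\tau(\mathbf s)=\sum_{j:\,\tau(j)=\tau(i)}c_j(\mathbf s).$$
A (pure) *tribal equilibrium* is a profile in which no player can lower her tribal cost by changing her own strategy.

**Definition 2.2.** The *Price of Tribalism* $\mathrm{PoT}(\mathcal T,\mathcal G)$ is the supremum of $C(\mathbf s)/\min C$ over games in $\mathcal G$, partition functions in $\mathcal T$ and tribal equilibria $\mathbf s$.

For games with utilities $u_i$ and welfare $U=\sum_i u_i$, players maximise their tribe's utility and the ratio is $\max U/U(\mathbf s)$. We write $\mathcal T^{(k)}$ for the partitions into exactly $k$ tribes and $\mathcal T^{(*)}$ for all partitions. Players are *altruistic* if there is one tribe, and *selfish* if every tribe is a singleton.

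### 2.2 Bounds for known games

Our main subject is the following theorem. The games are defined in Section 4.

**Theorem 2.3** ([HSW19, Thm. 2.5]). *For the class $\mathcal R$ of atomic linear routing games with unweighted players,*
$$\mathrm{PoT}(\mathcal T^{(2)},\mathcal R)=\mathrm{PoT}(\mathcal T^{(*)},\mathcal R)=4.$$
*The upper bound holds for all unweighted atomic linear congestion games.*

The same paper treats two models of friendship. We prove these results too, although here the original arguments need only to be condensed.

**Theorem 2.4** ([HSW19, Thm. 2.3]). *In social grouping games with $k\ge2$ cliques, the pure Price of Anarchy is $k$ for selfish players and for altruistic players. The Price of Tribalism over arbitrary partitions is $2k-1$, and $k$ tribes suffice to attain it.*

**Theorem 2.5** ([HSW19, Thm. 2.4]). *In network contribution games with additive rewards, the pure and the pairwise Price of Tribalism are both $2$. With coordinate-convex rewards satisfying $f_e(x,0)=0$, the pairwise Price of Tribalism is $4$. For altruistic players, the respective values are $1$ and $2$.*

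## 3 Background

Bounding the Price of Anarchy by summing deviations towards an optimum is the method of [AAE13, CK05], abstracted as *smoothness* by Roughgarden [Rou09] and adapted to altruism in [CdKKS14]. The estimate $xy\le x^2/4+y^2$ that we use is familiar from nonatomic routing; see [CSS08]. Our network is a doubled version of the bidirected triangle with which Awerbuch, Azar and Epstein [AAE13] attain $5/2$ for selfish players.

Tribes are a special case of social contexts, in which a player may care about an arbitrary set of others. For linear congestion games the tight bound is then $17/3$ [BCFG13, Bil14, RS13]. The edge prices in (1) below are the marginal costs used in that literature; compare [Bil14, Section 3] and [RS13, Section 5]. The upper bounds in those two papers discard the terms that record a player's concern for others on her current path. We keep these terms, since they pay for most of the corresponding terms on her new path.

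The only earlier proof of Theorem 2.3 that we know of is in [HSW19, Section 4.3]. In the arXiv version, the proof of the smoothness lemma merges the tribes on an edge by using
$$\sum_t x_t(y_t-x_t)\le x(y-x),\qquad x=\sum_t x_t,\quad y=\sum_t y_t.$$
This fails for $x_1=x_2=1$ and $y_1=y_2=0$, where it reads $-2\le-4$. Inequality (3) below replaces that step.

The trees of [HSW19] do show something beyond Theorem 2.3, namely that 4 is approached even when each strategy is a single resource. We do not reprove this.

## 4 Examples

### 4.1 Atomic linear routing games

In an *atomic linear routing game*, each player $i$ chooses a path $\mathbf s_i$ from her source to her sink in a directed graph. An edge $e$ with $x_e$ users costs each of them $\alpha_ex_e$, where $\alpha_e>0$. Hence $C(\mathbf s)=\sum_e\alpha_ex_e^2$. In a *congestion game*, the strategies may be arbitrary sets of edges. Our upper bound also allows $\alpha_e=0$.

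Fix a player and the strategies of everybody else. Suppose $m$ other players use $e$, of whom $r$ belong to her tribe. On $e$, her tribe pays $\alpha_e rm$ if she stays away and $\alpha_e(r+1)(m+1)$ if she joins. We call the difference
$$\alpha_e\,(m+r+1) \tag{1}$$
her *price* for $e$. Her tribal cost is the total price of her path plus a term independent of her choice. So a profile is a tribal equilibrium exactly when every player is on a path of least total price.

**Proof of Theorem 2.3 (lower bound).** Take three vertices. For each ordered pair $(u,v)$ of distinct vertices, introduce

- two edges from $u$ to $v$, called *first* and *second*, with $\alpha_e=1$;
- two players travelling from $u$ to $v$, one in the red tribe and one in the blue tribe.

There are 12 edges and 12 players. If everybody travels directly, red players on first edges and blue players on second edges, the social cost is $12$.

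Now let both players for $(u,v)$ make a detour through the remaining vertex $w$, taking the first edge $u\to w$ and then the second edge $w\to v$. Each edge lies on the detour of exactly one ordered pair, so it carries one red and one blue player. The social cost is $12\cdot2^2=48$.

By (1), a player's price is $2$ for each of her own two edges ($m=1$, $r=0$) and $4$ for every other edge ($m=2$, $r=1$). Her path has price $4$, and any other path contains an edge of price $4$. The profile is therefore a tribal equilibrium, and $\mathrm{PoT}(\mathcal T^{(2)},\mathcal R)\ge48/12=4$. ∎

To avoid parallel edges, one may subdivide every edge into two edges with $\alpha_e=1/2$.

**Proof of Theorem 2.3 (upper bound).** Let $\mathbf s$ be a tribal equilibrium for any partition, and let $\mathbf s^*$ be an optimum. Let $x_e$ and $y_e$ count the users of $e$ in $\mathbf s$ and $\mathbf s^*$ respectively, and let $x_{et}$ and $y_{et}$ count those from tribe $t$.

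By (1), in $\mathbf s$ a member of tribe $t$ has price $\alpha_e(x_e+x_{et}-1)$ for each edge she uses, and price at most $\alpha_e(x_e+x_{et}+1)$ for any edge. For each player $i$, the price of $\mathbf s_i$ is at most that of $\mathbf s_i^*$. Summing over the players gives
$$\sum_e\alpha_e\Big(x_e^2+\sum_t x_{et}(x_{et}-1)\Big)\;\le\;\sum_e\alpha_e\Big(x_ey_e+y_e+\sum_t x_{et}y_{et}\Big). \tag{2}$$

For non-negative integers $a$ and $b$,
$$ab\le a(a-1)+b^2, \tag{3}$$
because $ab\le b^2$ if $a\le b$, and $ab\le a(a-1)$ if $a>b$. Apply (3) to each product $x_{et}y_{et}$ in (2), and cancel the terms $x_{et}(x_{et}-1)$:
$$C(\mathbf s)\le\sum_e\alpha_e\Big(x_ey_e+y_e+\sum_t y_{et}^2\Big).$$
Since $x_ey_e\le \frac14x_e^2+y_e^2$, $\;y_e\le y_e^2$ and $\sum_t y_{et}^2\le y_e^2$, we obtain
$$C(\mathbf s)\le\tfrac14C(\mathbf s)+3C(\mathbf s^*),$$
that is, $C(\mathbf s)\le4C(\mathbf s^*)$. As $\mathcal T^{(2)}\subseteq\mathcal T^{(*)}$, the theorem follows. ∎

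*Remark.* For an arbitrary profile $\mathbf s$, the same estimates give
$$\sum_i\big(c_i^\tau(\mathbf s_i^*;\mathbf s_{-i})-c_i^\tau(\mathbf s)\big)\le3C(\mathbf s^*)-\tfrac34C(\mathbf s).$$
The left side has non-negative expectation under any mixed, correlated or coarse correlated tribal equilibrium. The Price of Tribalism is therefore 4 for these notions as well.

### 4.2 Social grouping games

Each player joins one of $k$ cliques. Player $i$ receives $u_{ji}\ge0$ from every other player $j$ in her clique, so it is optimal for everyone to join the same one. The averaging argument and the example below are those of [HSW19], arranged to cover all three cases at once.

**Proof of Theorem 2.4.** Up to a term independent of her choice, the utility of $i$'s tribe when she joins clique $c$ is
$$v_i(c)=\sum_{j\ne i:\ \mathbf s_j=c}\big(u_{ji}+\mathbf 1_{\tau(i)=\tau(j)}\,u_{ij}\big).$$
In an equilibrium $\mathbf s$, let $W$ be the total of the weights $u_{ji}$ within cliques, and $X$ the total between cliques. Let $W'$ and $X'$ be the parts of these totals that join members of the same tribe. The welfare is $W$ and the optimum is $W+X$. Summing $v_i(c)\le v_i(\mathbf s_i)$ over all $i$ and all $c\ne\mathbf s_i$ gives
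$$X+X'\le(k-1)(W+W').$$
As $X'\ge0$ and $W'\le W$, we get $W+X\le(2k-1)W$. Selfish players have $X'=W'=0$, and altruistic players have $X'=X$ and $W'=W$. In both cases $W+X\le kW$.

For the lower bounds, place the players in a $2\times k$ array, with the columns as cliques. Give weight $1$ to pairs in the same column, $\lambda$ to pairs in the same row, and $0$ to all other pairs. The ratio of optimum to welfare is $1+(k-1)\lambda$. Each $v_i$ is constant, so the profile is an equilibrium, if $\lambda=1$ and the players are selfish or altruistic. The same holds if $\lambda=2$ and the tribes are the columns. ∎

### 4.3 Network contribution games

In this model [AH12], the players are the vertices of a graph, and player $i$ distributes at most her budget $B_i\ge0$ among her edges. An edge $e=\{i,j\}$ pays
$$w_e(\mathbf s)=f_e(\mathbf s_i(e),\mathbf s_j(e))$$
to each endpoint, where $f_e$ is non-negative, non-decreasing and symmetric. Rewards are *additive* if $f_e(x,y)=c_e(x+y)$ with $c_e>0$. In the *convex* case, $f_e$ is convex in each coordinate and $f_e(x,0)=0$.

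A tribal equilibrium is *pairwise* if, in addition, no two adjacent players have a joint deviation that strictly raises the tribal utility of each. The convex statement in [HSW19] is worded for "pure and pairwise" equilibria. It has to be read as concerning pure-strategy pairwise equilibria: on a single edge with reward $xy$ and unit budgets, contributing nothing is stable against unilateral deviations and has welfare zero.

The upper bounds and the additive example follow [AH12, HSW19]. The convex example shortens the one in [HSW19].

**Proof of Theorem 2.5 (additive rewards).** Put $g_i=\sum_ec_e\mathbf s_i(e)$, so that $U=2\sum_ig_i$. Let $g_i^*$ be the largest value of $g_i$ that $i$'s budget permits. Her contributions earn her tribe between $g_i$ and $2g_i$, and exactly $2g_i$ under altruism. In equilibrium, therefore, $2g_i\ge g_i^*$, and under altruism $g_i=g_i^*$. This gives the upper bound $2$ and the altruistic value $1$.

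For the lower bound, take a path with tribes red, blue, blue and rewards $2(x+y)$ and $x+y$, in that order. The middle player has budget $1$ and the others have budget $0$. Blue earns $2$ per unit spent on either edge, so spending everything on the second edge is a pairwise equilibrium. Its welfare is $2$, while the optimum is $4$. ∎

**Proof of Theorem 2.5 (convex rewards).** Welfare is convex in each player's vector of contributions. Moving the players to extreme points one at a time, we find an optimum $\mathbf s^*$ in which everyone contributes to at most one edge. The edges with positive reward in $\mathbf s^*$ form a matching $M$.

Let $\mathbf s$ be a pairwise equilibrium, and let the endpoints of $e=\{i,j\}\in M$ switch together to their strategies in $\mathbf s^*$. Before the switch, the edges at $i$ and $j$ paid any one tribe at most $2(u_i(\mathbf s)+u_j(\mathbf s))$. Afterwards, $e$ pays each endpoint's tribe at least $w_e(\mathbf s^*)$. At least one endpoint's tribe does not gain, so
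$$w_e(\mathbf s^*)\le2\big(u_i(\mathbf s)+u_j(\mathbf s)\big).$$
Summing over $M$ gives $U(\mathbf s^*)=2\sum_{e\in M}w_e(\mathbf s^*)\le4U(\mathbf s)$. Under altruism, $e$ pays the tribe $2w_e(\mathbf s^*)$, and the bound becomes $2$.

For the lower bounds, take a path on four players with unit budgets and rewards $\lambda xy$, $xy$, $\lambda xy$. The inner players put everything on the middle edge, and the outer players contribute nothing. The welfare is $2$, while using the two outer edges yields $4\lambda$.

A deviation by inner players alone, or by outer players alone, raises no reward. It remains to consider an outer player deviating with her neighbour, who moves an amount $b$ to their shared edge.

- Let $\lambda=2$, with the inner players forming one tribe and the outer players another. The inner tribe then receives at most $2b+2(1-b)=2$, which is no gain. The ratio is $4$.
- Let $\lambda=1$, with altruistic players. The welfare is then at most $2b+2(1-b)=2$, again no gain. The ratio is $2$. ∎

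Both tribal examples in this subsection remain stable if an entire tribe may also deviate jointly.

## 5 Conclusions

The Price of Tribalism of atomic linear routing follows from the edge prices (1), the cancellation (3) and one small network. The proof also accounts for the shape of that network. Equality in the estimates on a used edge requires one user in the optimum, and two users from different tribes in the equilibrium. The doubled triangle arranges this on every edge at once. It would be interesting to know whether a similar cancellation gives tight bounds for polynomial delays or weighted players.
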